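\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\indi}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\def\refmark{\par\vskip 2mm\noindent\hangindent=15pt\hangafter=1 }

\begin{document}
\title{On the clustering of upcrossings under Leadbetter's condition $D$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Compound Poisson limits for the exceedances and upcrossings of a stationary sequence are usually derived from the mixing condition $\Delta$. We study how much of this theory follows from Leadbetter's weaker condition $D$, taken componentwise for vector sequences.

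Let $\tau_n$ be the mean number of exceedances and $\gamma_n$ the coefficient in $D$. If the mean number of upcrossings is bounded and $\gamma_n\exp(C\sqrt{\tau_n})\to0$ for every $C$, then every limit of the multivariate upcrossing process is compound Poisson, and the usual convergence criterion holds. For bounded $\tau_n$ this is condition $D$ with no rate, and the result also covers exceedances.

The rate is sharp. For each fixed $C$ there is an ergodic sequence with $\gamma_n\le\exp(-C\sqrt{\tau_n})\to0$, an upcrossings index and a limiting cluster size distribution, whose upcrossings have a limit that is not compound Poisson.

For bounded $\tau_n$ we characterize the integer valued cluster statistics, bounded on clusters of bounded size, for which $D$ guarantees compound Poisson limits. They are those which can be approximated by linear combinations of hitting probabilities of stationary random sets.

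\section{Introduction}

Let ${\bf X}=\{(X_{i,1},\ldots,X_{i,d})\}_{i\in\Z}$ be a stationary sequence, let ${\bf u}=\{(u_{n,1},\ldots,u_{n,d})\}_{n\ge1}$ be a sequence of levels, and write $[d]=\{1,\ldots,d\}$. The elements of $\Z\times[d]$ will be called sites, and shifts act on their first coordinate. The set of exceedances and their mean number up to time $n$ are
$$\xi_n=\{(i,j):X_{i,j}>u_{n,j}\},\qquad \tau_n=n\sum_{j=1}^dP(X_{1,j}>u_{n,j}).$$
For a finite set $I$ of sites, put $Z_I=\indi\{\xi_n\cap I=\emptyset\}$.

\begin{defi}
For $1\le l<n$, let $\gamma_{n,l}$ be the largest value of $|\Cov(Z_I,Z_J)|$ over
$$I\subset[1,k]\times[d],\qquad J\subset[k+l,n]\times[d],\qquad 1\le k\le n-l .$$
Condition $D_c({\bf u})$ holds if $\gamma_{n,l_n}\to0$ for some $l_n=o(n)$.
\end{defi}

For $d=1$ this is the condition $D(u_n)$ of Leadbetter (1974). When all the components coincide it is the condition $D_r$ for several levels in Leadbetter {\it et al.} (1983). It involves only the finite dimensional distribution functions of ${\bf X}$. Condition $\Delta({\bf u})$ asks for the same asymptotic independence for \emph{all} events determined by the exceedances in $[1,k]$ and in $[k+l,n]$.

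We are interested in the vector ${\bf S}_n=(S_{n,1},\ldots,S_{n,d})$ of upcrossing processes on $[0,1]$,
$$S_{n,j}=\sum_{i=1}^n\indi\{X_{i,j}\le u_{n,j}<X_{i+1,j}\}\,\delta_{i/n}.$$
The levels are \emph{normalized for upcrossings} if $nP(X_{1,j}\le u_{n,j}<X_{2,j})\to\nu_j\in(0,\infty)$ for each $j$. Such levels need not have bounded $\tau_n$. For $d=1$, $\tau_n/\nu_1$ is asymptotically the mean length of a run of exceedances. It may diverge, and upcrossings can then describe clustering although the extremal index vanishes.

Condition $D$ is known to give Poisson limits for the positions of clusters (Leadbetter (1983)) and, under a local condition which rules out their clustering, for upcrossings (Leadbetter and Nandagopalan (1989)). To treat the sizes of clusters, Hsing {\it et al.} (1988) assumed $\Delta$. That assumption was kept for multivariate exceedances by Nandagopalan (1990), for upcrossings by Ferreira (2006), and for the multivariate upcrossings index by Viseu {\it et al.} (2010). Balan and Louhichi (2009) showed that for exceedances it is enough to assume asymptotic independence of blocks directly, and studied that assumption for associated sequences.

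In this paper we ask whether $\Delta$ is needed. For upcrossings the answer is governed by the condition
\begin{equation}\label{rate}
\gamma_{n,l_n}\exp(C\sqrt{\tau_n})\longrightarrow0\quad\text{for every }C>0,\qquad\text{where } l_n=o(n).
\end{equation}
When $\tau_n$ is bounded, (\ref{rate}) is just $D_c({\bf u})$. We prove three results.

\begin{enumerate}
\item[{\bf(i)}] For levels normalized for upcrossings, (\ref{rate}) can replace $\Delta$ in the compound Poisson limit theorem (Theorem \ref{cp}). For bounded $\tau_n$, condition $D_c$ alone gives that theorem jointly for exceedances, upcrossings and all other local patterns.
\item[{\bf(ii)}] No fixed $C$ is enough in (\ref{rate}), even for ergodic sequences with $d=1$, and however slowly $\tau_n$ diverges (Theorem \ref{sharp}).
\item[{\bf(iii)}] For bounded $\tau_n$, condition $D_c$ guarantees compound Poisson limits for a statistic of the clusters exactly when the statistic lies in a closed linear span of hitting probabilities (Theorem \ref{vis}). The statistic is assumed integer valued and bounded on clusters of bounded size.
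\end{enumerate}

The starting point is the classical fact that a generating function of a point process is an avoidance probability of a thinning of it (see Kallenberg (1983)). The number of upcrossings is a difference of two counts to which this fact applies: the number of $i$ with $\max\{X_i,X_{i+1}\}>u_n$ minus the number with $X_i>u_n$. Both may be of order $\tau_n$, and the difficulty is to resolve a difference of order one. The square root in (\ref{rate}) has the same origin as in approximate inclusion--exclusion (Linial and Nisan (1990)) and in the polynomial approximation of the Boolean function OR (Nisan and Szegedy (1994)).

Section 2 gives the covariance inequality behind (i), and Section 3 the limit theorems. The rate is shown to be sharp in Section 4, and cluster statistics are characterized in Section 5. In Section 6, one example shows that $D_c$ is strictly weaker than $\Delta$, and another that the sets $I$ and $J$ must be allowed to depend on the component.

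\section{A covariance inequality for counts}

The $Z_F$, regarded as functions of the set $\xi_n$, satisfy $Z_\emptyset=1$ and $Z_FZ_{F'}=Z_{F\cup F'}$. Every function $R$ which depends on finitely many sites has a unique expansion $R=\sum_Fa_FZ_F$, and we put $\|R\|=\sum_F|a_F|$. This norm is submultiplicative. If $R$ depends on the sites in $[1,k]\times[d]$ and $R'$ on those in $[k+l,n]\times[d]$, then
\begin{equation}\label{covnorm}
|\Cov(R,R')|\le\gamma_{n,l}\|R\|\,\|R'\|.
\end{equation}

A \emph{hit count} is a finite sum $V=\sum_Fa_F(1-Z_F)$ with all $a_F\ge0$. Since
$$e^{-V}=\prod_F\big(e^{-a_F}+(1-e^{-a_F})Z_F\big)$$
has nonnegative coefficients with sum one,
\begin{equation}\label{normone}
\|e^{-V}\|=1 .
\end{equation}

The next lemma deals with differences of hit counts. Square roots of vectors are taken componentwise.

\begin{lema}\label{approx}
Let $U_r\le V_r$, $r=1,\ldots,p$, be hit counts, and put ${\bf G}=(V_r-U_r)_{r\le p}$ and $V=\sum_rV_r$. Let $\phi:\R^p\to[-1,1]$ be $1$-Lipschitz. For every $L\ge1$ and every integer $q\ge1$ there is a function $R$ of the sites involved in these counts such that $|R|\le3$, $R=\phi({\bf0})$ on $\{{\bf G}={\bf0}\}$, and
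$$\|R\|\le e^{cq},\qquad |R-\phi(\sqrt{\bf G})|\le\frac{c\sqrt L}{q}\quad\text{on }\{V\le L\}.$$
The constant $c$ depends only on $p$.
\end{lema}

\begin{proof}
Put
$$y_r=e^{-V_r/L},\qquad v_r=e^{-U_r/L}-e^{-V_r/L}.$$
These take values in $[0,1]$, and $\|y_r\|=1$, $\|v_r\|\le2$ by (\ref{normone}). Moreover $G_r=L\log(1+v_r/y_r)$, and $y_r\ge e^{-1}$ on $\{V\le L\}$. On that set, therefore, $\phi(\sqrt{\bf G})=\Phi({\bf y},{\bf v})$, where
$$\Phi({\bf y},{\bf v})=\phi\left(\Big(\sqrt{L\log\big(1+v_r/\max\{y_r,e^{-1}\}\big)}\Big)_{r\le p}\right),\qquad {\bf y},{\bf v}\in[0,1]^p .$$

Substitute $y_r=\sin^2(s_r/2)$ and $v_r=\sin^2(t_r/2)$. The map $x\mapsto\sqrt{\log(1+x^2)}$ is $1$-Lipschitz, because $\log(1+x^2)\ge x^2/(1+x^2)$. So $\Phi$ becomes a function of $({\bf s},{\bf t})$ which is even and $2\pi$-periodic in each variable, with Lipschitz constant $O(\sqrt L)$.

Convolve it in each variable with a Jackson kernel. This is an even nonnegative trigonometric polynomial of degree at most $q$, with integral one and first absolute moment $O(1/q)$ on $[-\pi,\pi]$ (DeVore and Lorentz (1993), Chapter 7). The result is bounded by one and lies within $O(\sqrt L/q)$ of $\Phi$. It is a sum of at most $(q+1)^{2p}$ products of cosines, with coefficients bounded by $4^p$. Now $\cos ks_r=T_k(1-2y_r)$ and $\cos kt_r=T_k(1-2v_r)$, where $T_k$ is the Chebyshev polynomial. Hence the result is a polynomial $Q({\bf y},{\bf v})$.

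The recurrence $T_{k+1}(f)=2fT_k(f)-T_{k-1}(f)$ gives $\|T_k(f)\|\le11^k$ when $\|f\|\le5$. Thus $Q({\bf y},{\bf v})$ and $Q({\bf y},{\bf0})$ have norm at most $(2(q+1)11^q)^{2p}$. Since $\Phi({\bf y},{\bf0})=\phi({\bf0})$, the function
$$R=Q({\bf y},{\bf v})-Q({\bf y},{\bf0})+\phi({\bf0})$$
has all the stated properties.
\end{proof}

\begin{defi}
A \emph{local statistic} of width $w$ is a nonnegative function $g$ of the subsets of $\{0,\ldots,w\}\times[d]$ with $g(\emptyset)=0$. Its value at time $i$ is
$$g_{n,i}=g\big((\xi_n-i)\cap(\{0,\ldots,w\}\times[d])\big).$$
\end{defi}

The indicators of an exceedance in component $j$, of an upcrossing in component $j$, and of an upcrossing in some component are local statistics.

Expanding $g$ and using $g(\emptyset)=0$, we get $g_{n,i}=\sum_{F\ne\emptyset}a_F(1-Z_{F+i})$ with real $a_F$. Separate the positive coefficients from the negative ones. For weights $0\le f_i\le1$ and $I\subset[1,n]$ this gives hit counts $U\le V$, additive in $I$, with
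\begin{equation}\label{split}
\sum_{i\in I}f_ig_{n,i}=V-U,\qquad EV\le c_g\,\tau_n|I|/n ,
\end{equation}
where $c_g$ depends only on $g$.

\begin{theo}\label{cov}
Let $g^1,\ldots,g^p$ be local statistics of width $w$. There is a constant $C$, depending only on them, with the following property. For $1\le k\le n-l$ and sets of integers $I_r\subset[1,k-w]$ and $J_r\subset[k+l,n-w]$, put
$${\bf G}=\Big(\sum_{i\in I_r}g^r_{n,i}\Big)_{r\le p},\qquad{\bf G}'=\Big(\sum_{i\in J_r}g^r_{n,i}\Big)_{r\le p}.$$
Then, for all $1$-Lipschitz $\phi,\psi:\R^p\to[-1,1]$,
$$\left|\Cov\big(\phi(\sqrt{\bf G}),\psi(\sqrt{{\bf G}'})\big)\right|\le C\left(\frac{1+\tau_n}{\log^2(1/\gamma_{n,l})}\right)^{1/3}.$$
\end{theo}

\begin{proof}
If $\gamma_{n,l}=0$, the covariance vanishes by (\ref{covnorm}). Otherwise let $\lambda=\log(1/\gamma_{n,l})$ and $\eps=((1+\tau_n)/\lambda^2)^{1/3}$. We may suppose that $\eps$ is small, so that $\lambda\ge\eps^{-3/2}$ is large.

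Apply Lemma \ref{approx} to both functions, with $L=(1+\tau_n)/\eps$ and $q=\lfloor\lambda/(4c)\rfloor$, and call the approximations $R$ and $R'$. Then $\sqrt L/q=O(\eps)$. Also $P(V>L)=O(\eps)$, by (\ref{split}) and Markov's inequality. So both approximations have mean absolute error $O(\eps)$, and they are bounded by $3$. Finally, (\ref{covnorm}) gives
$$|\Cov(R,R')|\le e^{-\lambda+2cq}\le e^{-\lambda/2}=O(\eps).\qedhere$$
\end{proof}

The bound tends to zero exactly under (\ref{rate}). The square root is the variance stabilizing transformation of the Poisson law, and so the inequality applies both to bounded counts and to the fluctuations of large ones.

\section{Upcrossing point processes}

Suppose that (\ref{rate}) holds. We call a sequence of integers $k_n\to\infty$ \emph{admissible} if
$$\frac{k_nl_n}{n}\longrightarrow0,\qquad k_n\gamma_{n,l_n}\exp(C\sqrt{\tau_n})\longrightarrow0\quad\text{for every }C>0 .$$
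The integer part of $\min\{\gamma_{n,l_n}^{-1/2},(n/l_n)^{1/2}\}$ is admissible. For bounded $\tau_n$ these are the usual requirements on the number of blocks. Put $r_n=\lfloor n/k_n\rfloor$ and $B_b=\{(b-1)r_n+1,\ldots,br_n\}$ for $b=1,\ldots,k_n$.

Let ${\bf g}=(g^1,\ldots,g^p)$ be a vector of integer valued local statistics of width $w$, and define
$${\bf G}_n=\sum_{i=1}^n{\bf g}_{n,i}\,\delta_{i/n},\qquad
\Lambda_n({\bf y})=k_nP\Big(\sum_{i\in B_1}{\bf g}_{n,i}={\bf y}\Big),\quad{\bf y}\in\N_0^p\setminus\{{\bf0}\}.$$
Write $|\Lambda_n|$ for the total mass. Then $\Pi_n=\Lambda_n/|\Lambda_n|$ is the cluster size distribution. We denote by ${\bf S}[\alpha,\Pi]$ the compound Poisson process on $[0,1]$ with rate $\alpha$ and multiplicity distribution $\Pi$ on $\N_0^p\setminus\{{\bf0}\}$, and call $\alpha\Pi$ its L\'evy measure. The null process is counted as compound Poisson.

\begin{lema}\label{blocks}
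Suppose that (\ref{rate}) holds, that $k_n$ is admissible and that $nP({\bf g}_{n,1}\ne{\bf0})$ is bounded. Then, for every bounded ${\bf f}:[0,1]\to[0,\infty)^p$,
$$E\exp\Big(-\sum_{i=1}^n{\bf f}(i/n)\cdot{\bf g}_{n,i}\Big)-\prod_{b=1}^{k_n}E\exp\Big(-\sum_{i\in B_b}{\bf f}(i/n)\cdot{\bf g}_{n,i}\Big)\longrightarrow0 .$$
\end{lema}

\begin{proof}
Remove the last $l_n+w$ indices of each block, and the indices beyond $k_nr_n$. Only $o(n)$ indices are removed, so both terms change by $o(1)$. Let $G_b$ be the sum of ${\bf f}(i/n)\cdot{\bf g}_{n,i}$ over what remains of $B_b$. By (\ref{split}), $G_b=V_b-U_b$ with hit counts $U_b\le V_b$, and
$$\sum_bEV_b\le c_1\tau_n,\qquad\sum_bP(G_b>0)\le c_1 .$$
Here and below the constants do not depend on $n$ or on $\eps$.

Fix $\eps\in(0,1)$, and put $s=\eps/(1+\tau_n)$ and $F_b=e^{-G_b-sV_b}$. Replacing every $e^{-G_b}$ by $F_b$ changes each of the two terms by at most $c_1\eps$.

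Any product $F$ of some of the $F_b$ has the form $e^{-G-sV}$, where $G=V-U$ and $U\le V$ are hit counts. Apply Lemma \ref{approx} with
$$\phi(x)=e^{-x^2},\qquad L=(1+\tau_n)/\eps^2,\qquad q=\lceil\sqrt L/\eps\rceil,$$
and put $\tilde F=e^{-sV}R$. On $\{V>L\}$ we have $e^{-sV}\le e^{-1/\eps}\le\eps$. Consequently
$$|\tilde F|\le3,\qquad\|\tilde F\|\le e^{cq},\qquad|\tilde F-F|\le c_2\eps\,\indi\{G>0\}.$$

Now take $F=F_1\cdots F_{b-1}$ and write
$$\Cov(F,F_b)=\Cov(\tilde F,\tilde F_b)+\Cov(\tilde F,F_b-\tilde F_b)+\Cov(F-\tilde F,F_b-1).$$
For the first term use (\ref{covnorm}). For the others use $|\Cov(W,W')|\le2\sup|W|\,E|W'|$, together with $1-F_b\le\indi\{G_b>0\}+sV_b$. This gives
$$|\Cov(F,F_b)|\le\gamma_{n,l_n}e^{2cq}+8c_2\eps P(G_b>0)+2c_2\eps s\,EV_b .$$
Summing over $b$,
$$\Big|E\prod_bF_b-\prod_bEF_b\Big|\le k_n\gamma_{n,l_n}e^{2cq}+10c_1c_2\eps .$$
Since $q\le1+\eps^{-2}(1+\sqrt{\tau_n})$, the first term on the right tends to zero. It remains to let $\eps\to0$.
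\end{proof}

\begin{theo}\label{cp}
Suppose that (\ref{rate}) holds, that $k_n$ is admissible and that $nP({\bf g}_{n,1}\ne{\bf0})$ is bounded. Then:
\begin{enumerate}
\item[{\bf(i)}] Every limit in distribution of a subsequence of ${\bf G}_n$ is compound Poisson.
\item[{\bf(ii)}] $P({\bf G}_n([0,1])={\bf0})-e^{-|\Lambda_n|}\to0$.
\item[{\bf(iii)}] For $\alpha>0$, ${\bf G}_n$ converges in distribution to ${\bf S}[\alpha,\Pi]$ if and only if
$$P({\bf G}_n([0,1])={\bf0})\longrightarrow e^{-\alpha}\qquad\text{and}\qquad\Pi_n({\bf y})\longrightarrow\Pi({\bf y})\quad\text{for all }{\bf y}.$$
\end{enumerate}
\end{theo}

\begin{proof}
The measures $\Lambda_n$ have bounded first moments, so they form a relatively compact set in $\ell^1$. Consider a subsequence along which $\Lambda_n\to\Lambda$, and let ${\bf f}$ be continuous. As the mean mass of ${\bf G}_n$ is bounded, we may replace ${\bf f}(i/n)$ by ${\bf f}(b/k_n)$ on $B_b$. By stationarity the product in Lemma \ref{blocks} then becomes
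$$\prod_{b=1}^{k_n}\Big(1-\frac1{k_n}\sum_{\bf y}\big(1-e^{-{\bf f}(b/k_n)\cdot{\bf y}}\big)\Lambda_n({\bf y})\Big)
\longrightarrow\exp\Big(-\int_0^1\sum_{\bf y}\big(1-e^{-{\bf f}(x)\cdot{\bf y}}\big)\Lambda({\bf y})\,dx\Big).$$
Along this subsequence, therefore, ${\bf G}_n$ converges to the compound Poisson process with L\'evy measure $\Lambda$. In particular $P({\bf G}_n([0,1])={\bf0})\to e^{-|\Lambda|}$. This proves (i) and (ii). A compound Poisson process determines its L\'evy measure, so each side of (iii) is equivalent to $\Lambda_n\to\alpha\Pi$.
\end{proof}

In the notation of Viseu {\it et al.} (2010), the multivariate upcrossings index $\eta(\boldsymbol\nu)$ is defined by the limits
$$nP\Big(\bigcup_{j=1}^d\{X_{1,j}\le u_{n,j}<X_{2,j}\}\Big)\to-\log\varphi(\boldsymbol\nu),\qquad
P({\bf S}_n([0,1])={\bf0})\to\varphi(\boldsymbol\nu)^{\eta(\boldsymbol\nu)}.$$
The following corollary contains their Propositions 2.1 and 3.2, at levels normalized for upcrossings, with (\ref{rate}) in place of $\Delta$.

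\begin{coro}
{\bf(i)} If the levels are normalized for upcrossings and (\ref{rate}) holds, then Theorem \ref{cp} applies to ${\bf S}_n$. Suppose also that the index exists and $\eta(\boldsymbol\nu)>0$. Then the mean number of times in $B_1$ at which some component has an upcrossing, given that there is such a time, tends to $1/\eta(\boldsymbol\nu)$.

{\bf(ii)} If $\tau_n$ is bounded and $D_c({\bf u})$ holds, then Theorem \ref{cp} applies to every vector of integer valued local statistics.
\end{coro}

\begin{proof}
For the mean in (i), let $g$ be the indicator of an upcrossing in some component. The first moment of $\Lambda_n$ tends to $-\log\varphi(\boldsymbol\nu)$, and its mass tends to $-\eta(\boldsymbol\nu)\log\varphi(\boldsymbol\nu)$ by Theorem \ref{cp}(ii). For (ii), note that $nP({\bf g}_{n,1}\ne{\bf0})\le(w+1)\tau_n$.
\end{proof}

In particular, when $nP(X_1>u_n)\to\tau$, the compound Poisson theorem of Hsing {\it et al.} (1988) for exceedances holds under Leadbetter's original condition. When $\tau_n\to\infty$, condition (\ref{rate}) is not a weakening of $\Delta$: it concerns fewer events but asks for a rate.

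Theorem \ref{cov} also applies to the lower levels used in estimation.

\begin{coro}
Suppose that (\ref{rate}) holds, and let $g$ be a local statistic with $\nu_n=nEg_{n,1}\to\infty$. Put
$$W_n(t)=\nu_n^{-1/2}\Big(\sum_{1\le i\le nt}g_{n,i}-\nu_nt\Big).$$
Assume that, for some constants $\sigma^2$ and $K$ and for each $t\in(0,1]$, we have $EW_n(t)^2\to\sigma^2t$ and $\limsup_nEW_n(t)^4\le Kt^2$. Then the finite dimensional distributions of $W_n$ converge to those of Brownian motion with variance $\sigma^2$.
\end{coro}

\begin{proof}
By stationarity, $W_n(t)-W_n(s)$ has the law of $W_n(t-s)$ up to a term $O(\nu_n^{-1/2})$. Take a subsequence along which the values at rational times converge jointly in distribution, to those of $W$ say. Then $W$ has centred stationary increments, $EW(t)^2=\sigma^2t$ and $EW(t)^4\le Kt^2$. For $s<t$,
$$2\Big(\sum_{ns<i\le nt}g_{n,i}\Big)^{1/2}-2\sqrt{\nu_n(t-s)}=\frac{W_n(t)-W_n(s)}{\sqrt{t-s}}+o_P(1).$$
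Theorem \ref{cov} now shows that the increments of $W$ over separated intervals of $[0,1)$ are independent. Continuity in $L^2$ extends this to adjacent intervals of $[0,1]$, and Lyapunov's theorem shows that the increments are normal. The variance assumption extends the convergence to irrational times.
\end{proof}

\section{Sharpness of the rate}

We now show that (\ref{rate}) cannot be relaxed to a fixed $C$. In the sequences constructed here, both conditions of Theorem \ref{cp}(iii) hold and the conclusion fails.

\begin{theo}\label{sharp}
Let $C>0$, and let $M$ be a positive, nondecreasing, unbounded, slowly varying function on $[1,\infty)$ with $M(y)=O((1+\log y)^\kappa)$ for some $\kappa>0$. There exist a real stationary sequence which is a factor of an i.i.d.\ sequence (and so is ergodic), a number $\eta\in(0,1)$ and a distribution $\Pi$ with the following properties. For each $\nu>0$ there are levels $u_n\to\infty$ with $nP(X_1\le u_n<X_2)\to\nu$, and for all such levels:
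\begin{enumerate}
\item[{\bf(i)}] $\tau_n\sim\nu M(n)$, and $\gamma_{n,\lceil\sqrt n\rceil}\le\exp(-C\sqrt{\tau_n/\nu})$ for large $n$.
\item[{\bf(ii)}] $P(S_n([0,1])=0)\to e^{-\eta\nu}$, and $\Pi_n\to\Pi$ whenever $k_n\to\infty$ and $k_n=o(\sqrt n)$.
\item[{\bf(iii)}] $S_n$ converges in distribution to a point process which is not compound Poisson.
\end{enumerate}
\end{theo}

The function $M$ may increase arbitrarily slowly. So boundedness of $\tau_n$ cannot be weakened to any growth condition if only $D$ is assumed.

We use a moving maximum whose cluster shapes depend on the height of the shock and on a slowly changing sign. Shapes depending on the height were used by Smith (1988) and by Borovkov and Novak (2010), and mixtures of compound Poisson limits were studied by Ferreira (1998). What is needed here is a sign which condition $D$ cannot detect.

Let $(Y_t,A_t^+,A_t^-)$, $t\in\Z$, be i.i.d. Suppose that $P(Y_t>y)=1/y$ for $y\ge1$, and that the $A_t^\pm$ are sets of sites with
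$$A_t^\pm\subset[-\omega(Y_t),\omega(Y_t)]\times[d],\qquad\omega(y)=c_0(1+\log y)^\kappa .$$
Independently of these, let $\zeta_t$, $t\in\Z$, be i.i.d.\ standard normal variables. Put
$$\Gamma(t,y)=\sum_{y^2\le s\le y^3}s^{-1/2}\zeta_{t-s},$$
and let $\sigma_t$ be the sign of $\Gamma(t,Y_t)$, the sign of zero being $+$. With $\sup\emptyset=0$, define
\begin{equation}\label{model}
X_{i,j}=\sup\{Y_t:(i,j)\in t+A_t^{\sigma_t}\},\qquad X^\pm_{i,j}=\sup\{Y_t:(i,j)\in t+A_t^{\pm}\}.
\end{equation}
By the Borel--Cantelli lemma only finitely many $t$ enter each supremum. These sequences are stationary factors of an i.i.d.\ sequence. We write $E^\pm Z_I$ for the avoidance probabilities of ${\bf X}^\pm$.

Let $h$ be a shift invariant function from finite sets of sites to $\N_0^p$, with $h(\emptyset)=0$. Its block process is
\begin{equation}\label{block}
H_n=\sum_{b=1}^{k_n}h\big(\xi_n\cap(B_b\times[d])\big)\,\delta_{b/k_n}.
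\end{equation}

\begin{lema}\label{constr}
In the model (\ref{model}), let all the levels be equal to $u_n\sim n/\lambda$, where $\lambda>0$.
\begin{enumerate}
\item[{\bf(i)}] There are fair signs $\sigma^{(n)}$, independent of $({\bf X}^+,{\bf X}^-)$, such that ${\bf X}$ and ${\bf X}^{\sigma^{(n)}}$ have the same exceedances in $[1,n+1]$ with probability tending to one.
\item[{\bf(ii)}] If $|EZ_I-E^+Z_I|\le\eps_n$ for all $I\subset[1,n]\times[d]$, then $\gamma_{n,l}\le3\eps_n+O(\exp(-c\,l^{1/\kappa}))$ for some $c>0$.
\item[{\bf(iii)}] Let $k_n\to\infty$ and $k_n=o(\sqrt n)$. Suppose that the law of $h(A_0^\pm)$ given $Y_0>u$ converges to a probability law $Q^\pm$ as $u\to\infty$. Then $H_n$ converges in distribution to the equal mixture of the two compound Poisson processes whose L\'evy measures are $\lambda Q^\pm$ restricted to nonzero values. If $Q^+\ne Q^-$, this mixture is not compound Poisson.
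\item[{\bf(iv)}] If, in (iii), $h$ counts the runs of consecutive times in each component, then with probability tending to one the marks of $H_n$ are the numbers of upcrossings in the blocks, and ${\bf S}_n$ has the same limit as $H_n$.
\end{enumerate}
\end{lema}

\begin{proof}
We shall use $E(\omega(Y_0);Y_0>u)=O(u^{-1}\log^\kappa u)$. By a shock we mean a time $t$ with $Y_t>u_n$.

{\bf(i)} Let $\sigma^{(n)}$ be the sign of $\Gamma(0,n)$. The mean number of shocks outside $[1,n]$ which can affect $[1,n+1]$ is $O(n^{-1}\log^\kappa n)$. Fix $K>0$. Uniformly in $t\in[1,n]$ and $u_n<y\le Kn$, the variances of $\Gamma(t,y)$ and $\Gamma(0,n)$ are $\log n+O(1)$. Their covariance is at least $\sum(s+n)^{-1}$, taken over a range of the form $c'n^2\le s\le c''n^3$, and this sum is $\log n-O(1)$. So the correlation tends to one, and the probability that the two signs differ tends to zero uniformly. The mean number of shocks $t\in[1,n]$ with $\sigma_t\ne\sigma^{(n)}$ is therefore at most $1/K+o(1)$. Let $K\to\infty$.

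{\bf(ii)} The variables ${\bf X}^+_i$ with $i\le0$ are determined by the triples with $t<l/2$, and those with $i\ge l$ by the triples with $t\ge l/2$, except on an event of probability at most
$$2\sum_{s\ge l/2}P(\omega(Y_0)\ge s)=O(\exp(-c\,l^{1/\kappa})).$$
The covariances for ${\bf X}^+$ are thus of this order. Those for ${\bf X}$ differ from them by at most $3\eps_n$.

{\bf(iii)} and {\bf(iv)} Consider the shocks $t$ for which $[t-\omega(Y_t)-1,t+\omega(Y_t)+1]$ contains an endpoint of a block or meets $(k_nr_n,n+1]$. Their mean number is $O(k_nn^{-1}\log^\kappa n)=o(1)$. The probability that some block contains two shocks is $O(1/k_n)$. Hence, with probability tending to one, the exceedances of ${\bf X}^\pm$ in each block are either absent or form a single set $t+A_t^\pm$ which stays away from the ends of the block. The shocks, with their marks $h(A_t^\pm)$, converge to a Poisson process of rate $\lambda$ with independent marks of law $Q^\pm$. Together with (i), this gives the stated limit and proves (iv).

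If $Q^+\ne Q^-$, choose ${\bf y}\ne{\bf0}$ with $Q^+({\bf y})\ne Q^-({\bf y})$. In the mixture, the numbers of atoms of size ${\bf y}$ in the two halves of $[0,1]$ have covariance $\lambda^2(Q^+({\bf y})-Q^-({\bf y}))^2/16>0$. So the increments are not independent.
\end{proof}

The two cluster shapes will be long runs with a few holes. The numbers of holes must have different limit laws but many moments in common. The signed measure $\psi_m$ below is a variant of the dual polynomial of \v Spalek (2008).

\begin{lema}\label{moments}
Fix an integer $a\ge1$. For $m\ge2$ there are probability laws $\pi_m^+$ and $\pi_m^-$ on $\{0,\ldots,am^2\}$ with the same moments of all orders up to $am$. They can be chosen so that $\sum_x(1+x)|\pi_m^\pm(x)-\pi^\pm(x)|\to0$, where $\pi^+\ne\pi^-$ are probability laws with finite mean.
\end{lema}

\begin{proof}
Let $E_m=\{2,3\}\cup\{k^2:0\le k\le m\}$. Define $\psi_m$ to be zero outside $E_m$, and
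$$\psi_m(x)=\frac{6\,(m!)^2}{\prod_{y\in E_m\setminus\{x\}}(y-x)},\qquad x\in E_m .$$
Up to a constant factor, $\sum_x\psi_m(x)f(x)$ is the divided difference of $f$ at the $m+3$ points of $E_m$. So it vanishes for polynomials of degree at most $m+1$. We have $\psi_m(0)=1$ and, for $1\le k\le m$,
$$|\psi_m(k^2)|=\frac{12}{|k^2-2|\,|k^2-3|}\cdot\frac{(m!)^2}{(m-k)!\,(m+k)!}\le\frac{12}{|k^2-2|\,|k^2-3|}.$$
For $x\in E_m$ we also have $\psi_{m+1}(x)=\psi_m(x)/(1-x/(m+1)^2)$, so $\psi_m$ converges pointwise. By dominated convergence it converges in the norm $\sum_x(1+x)|\psi(x)|$.

That norm is submultiplicative under convolution, so the convolution powers $\chi_m=\psi_m^{*a}$ converge in it too. The measure $\chi_m$ is carried by $\{0,\ldots,am^2\}$, and $\chi_m(0)=1$. Its generating function has a zero of order at least $a(m+2)$ at $1$. Hence its positive and negative parts have the same mass, which is at least one, and the same moments up to order $am$. Normalize these two parts to obtain $\pi_m^\pm$. Their limits have disjoint supports.
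\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose an integer $a$ with $\frac12\sqrt a\log2>C$, and take the laws of Lemma \ref{moments}. The laws $\pi^+$ and $\pi^-$ are distinct and have the same mean. So that mean is positive, and we denote it by $\mu-1$. Put
$$m(y)=\max\Big\{2,\Big\lfloor\sqrt{\mu M(y)/(4a)}\Big\rfloor\Big\}.$$

We use (\ref{model}) with $d=1$ and $c_0$ large. Given $Y_t=y$, write $m=m(y)$ and draw $K$ from $\pi_m^\pm$. Let $A_t^\pm$ be the set $\{0,\ldots,4am^2\}$ with $K$ of its $2am^2$ odd points removed, uniformly at random. This set has $K+1$ runs.

We first compute the rates of upcrossings and exceedances. Let $N$ be the number of $t$ such that $Y_t>u$ and $[t,t+\omega(Y_t)]$ meets $\{0,1\}$. It is a sum of independent indicators with mean $O(u^{-1}\log^\kappa u)$, so $EN(N-1)=o(1/u)$. The indicator of $\{X_0\le u<X_1\}$ differs by at most $N(N-1)$ from the number of $t$ such that $Y_t>u$ and a run of $t+A_t^{\sigma_t}$ starts at $1$. A similar bound holds for $\{X_0>u\}$. The conditional mean of $K$ does not depend on the sign. Hence stationarity and Karamata's theorem give
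$$P(X_0\le u<X_1)\sim\frac\mu u,\qquad P(X_0>u)\sim\frac{4a\,m(u)^2}{u}\sim\frac{\mu M(u)}u .$$
The levels in the theorem are thus those with $u_n\sim\mu n/\nu$, and they satisfy $\tau_n\sim\nu M(n)$.

Next we show that the sign is hidden. Given $Y_t=y$, consider the probability that $A_t^\pm$ avoids a set $J$. It is zero if $J$ contains an even point of $[0,4am^2]$. Otherwise, if $J$ contains $r$ odd points of that interval, it equals
$$E\,\frac{K(K-1)\cdots(K-r+1)}{2am^2(2am^2-1)\cdots(2am^2-r+1)}.$$
For $r\le am$ this is the same for both signs. For $r>am$ it is at most $2^{-r}$, because $K\le am^2$. In every case the two probabilities differ by at most $2^{-am}$.

Given $\zeta=(\zeta_t)$, the pairs $(Y_t,A_t^{\sigma_t})$ are independent. So for $I\subset[1,n]$,
$$E(Z_I\mid\zeta)=\prod_tP\big(Y_t\le u_n\text{ or }(t+A_t^{\sigma_t})\cap I=\emptyset\ \big|\ \zeta\big).$$
Compare this, factor by factor, with the corresponding product for $X^+$. We obtain
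$$|EZ_I-E^+Z_I|\le2^{-am(u_n)}E\big(n+\omega(Y_0);\,Y_0>u_n\big)=O(2^{-am(u_n)}).$$
As $m(u_n)$ is bounded by a power of $\log n$, Lemma \ref{constr}(ii) gives $\gamma_{n,\lceil\sqrt n\rceil}=O(2^{-am(u_n)})$. Since $am(u_n)\sim\frac12\sqrt{a\mu\tau_n/\nu}$ and $\mu>1$, the choice of $a$ proves (i).

Let $\Pi^\pm$ be the law of $K+1$ when $K$ has law $\pi^\pm$. By Lemma \ref{constr}(iii) and (iv), $S_n$ converges to the equal mixture of $S[\nu/\mu,\Pi^+]$ and $S[\nu/\mu,\Pi^-]$, which is not compound Poisson. This proves (iii), and also the first part of (ii) with $\eta=1/\mu$.

Finally, $ES_n([0,1])\to\nu$, which is the mean mass of the limit. So $S_n([0,1])$ is uniformly integrable. It dominates the number of blocks with exactly $y\ge1$ upcrossings, whose mean is $\Lambda_n(y)$, and also the number of blocks with an upcrossing. These means therefore converge to those of the limit, and $\Pi_n\to(\Pi^++\Pi^-)/2$.
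\end{proof}

\section{The cluster statistics controlled by condition $D_c$}

We return to bounded $\tau_n$ and consider statistics of a whole cluster, which need not be local. Let $\mathcal F_k$ be the countable family of nonempty sets of at most $k$ sites. A \emph{cluster statistic} is a shift invariant function $h$ from finite sets of sites to $\N_0$ which has $h(\emptyset)=0$ and is bounded on each $\mathcal F_k$. Its block process $H_n$ is given by (\ref{block}).

For a random set $\Xi\subset\Z\times[d]$ with shift invariant law, let $T_\Xi(A)=P(\Xi\cap A\ne\emptyset)$ be its hitting probability.

\begin{defi}
A cluster statistic is \emph{visible} if, on each $\mathcal F_k$, it is a uniform limit of linear combinations of hitting probabilities $T_\Xi$.
\end{defi}

\begin{theo}\label{vis}
For a cluster statistic $h$ the following are equivalent.
\begin{enumerate}
\item[{\bf(a)}] $h$ is visible.
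\item[{\bf(b)}] For every stationary ${\bf X}$, all levels with $\tau_n$ bounded for which $D_c({\bf u})$ holds, and every admissible $k_n$, each limit in distribution of a subsequence of $H_n$ is compound Poisson.
\end{enumerate}
If $h$ is not visible, there is a factor of an i.i.d.\ sequence, with levels as in (b), for which $H_n$ converges to a process that is not compound Poisson whenever $k_n\to\infty$ and $k_n=o(\sqrt n)$. This sequence does not satisfy $\Delta({\bf u})$.
\end{theo}

The duality in the second half of the proof is modelled on the description of uniform limits of Fourier--Stieltjes transforms by Ramirez (1968).

\begin{proof}
Suppose that $h$ is visible. Let $\xi^b$ be the set of exceedances in $B_b$ with its last $l_n$ times removed. The mean number of exceedances removed is at most $k_nl_n\tau_n/n=o(1)$. Fix a continuous $f\ge0$ on $[0,1]$ and put $f_b=f(b/k_n)$. We claim that
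\begin{equation}\label{fact}
E\exp\Big(-\sum_bf_bh(\xi^b)\Big)-\prod_bE\exp\big(-f_bh(\xi^b)\big)\longrightarrow0 .
\end{equation}

Fix $k$ and $\eps>0$. Choose nonnegative combinations $h_1,h_2$ of hitting probabilities with $|h-h_1+h_2|\le\eps$ on $\mathcal F_k$. Each $T_\Xi(\xi^b)$ is an average of variables $1-Z_F$, with $F$ in the shortened block. So $h_1(\xi^b)$ and $h_2(\xi^b)$ are hit counts. Put
$$(x_1,x_2)=\Big(\sum_bf_bh_1(\xi^b),\ \sum_bf_bh_2(\xi^b)\Big).$$
By (\ref{covnorm}) and (\ref{normone}), the Laplace transform of this pair changes by at most $k_n\gamma_{n,l_n}$ when the $\xi^b$ are replaced by independent copies. In both versions the pair has bounded means, since $T_\Xi(A)\le|A|$. By tightness and the continuity theorem, the two expectations of $\exp(-\max\{x_1-x_2,0\})$ differ by $o(1)$.

In both versions, $\sum_b|\xi^b|\le k$ with probability at least $1-\tau_n/k$. On this event $\max\{x_1-x_2,0\}$ is within $k\eps\sup f$ of $\sum_bf_bh(\xi^b)$. Letting $n\to\infty$, then $\eps\to0$ and then $k\to\infty$, we obtain (\ref{fact}).

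The measures $\Lambda_n(y)=k_nP(h(\xi^1)=y)$, $y\ge1$, have mass at most $\tau_n$. Their mass beyond $\sup_{\mathcal F_k}h$ is at most $\tau_n/k$. They are thus relatively compact in $\ell^1$, and (b) follows from (\ref{fact}) as in the proof of Theorem \ref{cp}.

Suppose now that $h$ is not visible. Then, for some $k$ and $\eps>0$, no linear combination of hitting probabilities is within $\eps$ of $h$ on $\mathcal F_k$. Let $\bar h=\sup_{\mathcal F_k}h$, and let $\mathcal T$ be the set of restrictions of hitting probabilities to $\mathcal F_k$. It contains $0$, and it is convex and compact in the product topology, because the shift invariant laws form a convex compact set. For each $m\ge1$ the convex compact set
$$m(\mathcal T-\mathcal T)+[-\eps,\eps]^{\mathcal F_k}$$
does not contain $h$. By the separation theorem there is a finitely supported signed measure $\rho_m$ on $\mathcal F_k$, of total variation one, such that
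$$\rho_m(h)>\eps+m\sup_{T\in\mathcal T}|\rho_m(T)| .$$
Complete the positive and negative parts of $\rho_m$ to probability laws $\pi_m^\pm$ by placing the missing mass on $\emptyset$. Then
\begin{equation}\label{dual}
\pi_m^+(h)-\pi_m^-(h)>\eps,\qquad|\pi_m^+(T_\Xi)-\pi_m^-(T_\Xi)|\le\bar h/m\quad\text{for all }\Xi .
\end{equation}
After passing to a subsequence and relabelling, we may assume that the laws of $h$ under $\pi_m^\pm$ converge to laws $Q^\pm$ on $\{0,\ldots,\bar h\}$. These have different means.

Take $\kappa=1$ and $c_0$ large. Let $m(y)$ increase to infinity so slowly that every set charged by $\pi_{m(y)}^\pm$ lies in $[-\omega(y),\omega(y)]\times[d]$. In the model (\ref{model}), let $A_t^\pm$ have law $\pi^\pm_{m(Y_t)}$ given $Y_t$, and take $u_{n,j}=n$. Then $\tau_n\le k$. By Lemma \ref{constr}(iii), $H_n$ has a limit which is not compound Poisson.

To verify $D_c({\bf u})$, let $I\subset[1,n]\times[d]$ and write $N_I(A)$ for the number of $t$ with $(t+A)\cap I\ne\emptyset$. On $\mathcal F_k$ we have $N_I\le kn$. The probability $E^\pm Z_I$ is a product of factors $1-p_t^\pm$, where $p_t^\pm\le1/n$ and $\sum_tp_t^\pm=E(N_I(A_0^\pm);Y_0>n)\le k$. Therefore
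$$E^\pm Z_I=\exp\big(-E(N_I(A_0^\pm);\,Y_0>n)\big)+O(1/n).$$
Let $\Xi$ be the periodic set $I+3n\Z$, shifted uniformly at random modulo $3n$. If $A\subset[-n,n]\times[d]$, the times counted by $N_I(A)$ lie in $[1-n,2n]$ and are distinct modulo $3n$. Hence $N_I(A)=3nT_\Xi(A)$. By (\ref{dual}),
$$|E^+Z_I-E^-Z_I|\le\frac{3\bar h}{m(n)}+knP(\omega(Y_0)>n)+O(1/n)\longrightarrow0,$$
uniformly in $I$. Parts (i) and (ii) of Lemma \ref{constr} now give $\gamma_{n,\lceil\sqrt n\rceil}\to0$. So (b) fails.

Finally, if $\Delta({\bf u})$ held, then (\ref{fact}) would hold for this $h$ when $k_n\to\infty$ slowly enough, by the covariance inequality for strong mixing coefficients. The limit would then be compound Poisson, which it is not.
\end{proof}

\section{Examples}

\begin{ex}
Every integer valued count of a local pattern in the cluster is visible. Indeed, let $\Xi_p$ be the union of the sets $F+i$ over a Bernoulli($p$) set of times $i$. Then, uniformly on $\mathcal F_k$,
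$$p^{-1}T_{\Xi_p}(A)\longrightarrow\#\{i:A\cap(F+i)\ne\emptyset\}\qquad\text{as }p\to0,$$
and local counts are linear combinations of these limits. For independent $\Xi$ and $\Xi'$ we have $T_\Xi T_{\Xi'}=T_\Xi+T_{\Xi'}-T_{\Xi\cup\Xi'}$, so the span of the hitting probabilities is an algebra. By the Weierstrass theorem, a cluster statistic is thus visible if on each $\mathcal F_k$ it is a function of finitely many local counts, vanishing when they all vanish. For $d=1$ this includes the length of the \emph{longest} run of exceedances.

The order of events within a cluster behaves differently. Let $d=2$, and let $h(A)=1$ if both components occur in $A$ and the first occurs earlier than the second. Let $h(A)=0$ otherwise. For $A_s=\{(0,1),(s,2)\}$ we have $h(A_s)=\indi\{s>0\}$. On the other hand,
$$1-T_\Xi(A_s)=P\big((0,1)\notin\Xi,\ (s,2)\notin\Xi\big)$$
is a cross moment of two jointly stationary sequences. It therefore equals $\int e^{isx}\rho(dx)$ for a finite complex measure $\rho$. The sums $\sum_{s=1}^m\sin(sx)/s$ are bounded uniformly in $m$ and $x$. Hence, for any linear combination $h'$ of hitting probabilities,
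$$\sup_m\Big|\sum_{s=1}^m\frac{h'(A_s)-h'(A_{-s})}{s}\Big|<\infty .$$
If $|h-h'|\le1/3$ on $\mathcal F_2$, every numerator is at least $1/3$, which is a contradiction. So $h$ is not visible.

For $d=1$, the same argument with $A_s=\{0,1,s\}$, $|s|\ge3$, shows that the length of the \emph{first} run is not visible. By Theorem \ref{vis}, condition $D$ is strictly weaker than $\Delta$, even for real ergodic sequences with $\tau_n$ bounded.
\end{ex}

\begin{ex}
The multivariate condition $D$ of Hsing (1989) uses only events of the form $\{{\bf X}_i\le{\bf u}_n\text{ for all }i\in I\}$, with the same set of times for every component. It cannot replace $D_c$ in Theorem \ref{cp}.

Take $d=2$ in (\ref{model}), with $A_t^\pm$ independent of $Y_t$, and describe a set of sites by the pair $(A_1,A_2)$ of its sets of times. With equal probabilities, let
$$A_t^+=(\{0,2\},\{0,2\})\ \text{ or }\ (\{0\},\{2\}),\qquad
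A_t^-=(\{0,2\},\{2\})\ \text{ or }\ (\{0\},\{0,2\}).$$
None of $A_1$, $A_2$ and $A_1\cup A_2$ has a law which depends on the sign. Conditioning on $\zeta$, we see that each margin of ${\bf X}$ has the same law as the corresponding margin of ${\bf X}^+$. The same is true of the sequence $\indi\{{\bf X}_i\le{\bf x}\}$, for every ${\bf x}\in\R^2$. All these sequences are therefore $2$-dependent. So Hsing's condition holds at all levels, and each margin satisfies $\Delta$.

For $u_{n,1}=u_{n,2}=n$ the levels are normalized for upcrossings, with $\boldsymbol\nu=(3/2,3/2)$, and $\tau_n\to3$. By Lemma \ref{constr}, ${\bf S}_n$ converges to the equal mixture of ${\bf S}[1,\Pi^+]$ and ${\bf S}[1,\Pi^-]$, where $\Pi^+$ is uniform on $\{(2,2),(1,1)\}$ and $\Pi^-$ is uniform on $\{(2,1),(1,2)\}$. This limit is not compound Poisson.
\end{ex}

\vspace{1cm}\noindent{\Large\bf References}

\refmark Balan, R. and Louhichi, S. (2009). A cluster limit theorem for infinitely divisible point processes. arXiv:0911.5471.

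\refmark Borovkov, K. and Novak, S. (2010). On limiting cluster size distributions for processes of exceedances for stationary sequences. arXiv:1004.4955.

\refmark DeVore, R.A. and Lorentz, G.G. (1993). {\it Constructive Approximation}. Springer, Berlin.

\refmark Ferreira, H. (1998). Doubly stochastic compound Poisson processes in extreme value theory. {\it Portugaliae Math.} {\bf 55}, no.~4.

\refmark Ferreira, H. (2006). The upcrossings index and the extremal index. {\it J. Appl. Prob.} {\bf 43}, 927--937.

\refmark Hsing, T. (1989). Extreme value theory for multivariate stationary sequences. {\it J. Multivariate Anal.} {\bf 29}, 274--291.

\refmark Hsing, T., H\"usler, J. and Leadbetter, M.R. (1988). On the exceedance point process for a stationary sequence. {\it Prob. Th. Rel. Fields} {\bf 78}, 97--112.

\refmark Kallenberg, O. (1983). {\it Random Measures}, 3rd edition. Akademie-Verlag, Berlin.

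\refmark Leadbetter, M.R. (1974). On extreme values in stationary sequences. {\it Z. Wahrsch. verw. Gebiete} {\bf 28}, 289--303.

\refmark Leadbetter, M.R. (1983). Extremes and local dependence in stationary sequences. {\it Z. Wahrsch. verw. Gebiete} {\bf 65}, 291--306.

\refmark Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). {\it Extremes and Related Properties of Random Sequences and Processes}. Springer, New York.

\refmark Leadbetter, M.R. and Nandagopalan, S. (1989). On exceedance point processes for stationary sequences under mild oscillation restrictions. In {\it Extreme Value Theory}, Lecture Notes in Statistics {\bf 51}, Springer, 69--80.

\refmark Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. {\it Combinatorica} {\bf 10}, 349--365.

\refmark Nandagopalan, S. (1990). Multivariate Extremes and Estimation of the Extremal Index. PhD Thesis, University of North Carolina, Chapel Hill.

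\refmark Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. {\it Comput. Complexity} {\bf 4}, 301--313.

\refmark Ramirez, D.E. (1968). Uniform approximation by Fourier--Stieltjes transforms. {\it Proc. Cambridge Philos. Soc.} {\bf 64}, 323--333.

\refmark Smith, R.L. (1988). A counterexample concerning the extremal index. {\it Adv. Appl. Prob.} {\bf 20}, 681--683.

\refmark \v Spalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

\refmark Viseu, C., Pereira, L., Martins, A.P. and Ferreira, H. (2010). On the multivariate upcrossings index. arXiv:1006.1596.

\end{document}
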